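# Inferring trees below the noise level from dissimilarities with sub-Gaussian errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance-based trajectory inference reconstructs a differentiation tree from dissimilarities between cells. When cells are numerous, the edges of this tree are much shorter than the noise, and the classical guarantees do not apply. We show that the tree can nevertheless be estimated with vanishing mean squared error. Suppose that $N$ cells are attached to a backbone with at most $L$ leaves, and that their path distances are observed with independent sub-Gaussian errors of known level $\sigma$. We give a polynomial-time method that estimates these distances with mean squared error
$$O\big(\sigma^2\min(L,\sqrt N)\,\log N/N\big).$$
No assumption is made on the edge lengths, the diameter or the distribution of the cells. At the cost of a factor $\log N\log\log N$, the method returns a weighted tree and does not need $L$. For $L$ a power of $N$, the exponent of $N$ is optimal among polynomial-time methods if the planted dense subgraph conjecture holds. Over all trees, the minimax error is of order $\sigma^2\log N/N$, whereas the best polynomial-time error is $\sigma^2N^{-1/2+o(1)}$ under the planted clique conjecture. We also treat squared varifold distances perturbed by independent Gaussian noise on each cell.

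## 1 Introduction

A single-cell experiment samples many cells from a process that has comparatively few outcomes. Trajectory inference seeks to place these cells on a tree whose branches lead to those outcomes. Sequencing more cells does not make the comparison of two given cells more precise, but it provides many more comparisons. This article asks how much precision can be extracted from them.

### 1.1 Tree inference with many cells

Maignant, Conrad and von Tycowicz [1] compare cells through the squared varifold distance between integral curves of the RNA velocity field. They show that, in an idealized limit, this dissimilarity is the path distance of a tree, and they pass it to a distance-based reconstruction algorithm. Their motivation is the expectation that such algorithms combine resistance to noise with fine resolution. Their guarantees do not cover the reconstruction step, and they leave weighted trees to future work.

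The classical theory does not settle this expectation. Neighbor-joining is correct when all errors are below half the shortest edge [2], and it finds every edge longer than four times the largest error [3]. With independent Gaussian errors, exact recovery on all trees still requires edges longer than the noise [4]. In the setting of [1], however, every cell is a node, so the edges shrink as the sample grows. We therefore estimate the path distances, which remain meaningful when individual edges cannot be found.

### 1.2 Estimating distances

The best fit in the maximum norm can be approximated within a factor of three [5]. Under our model, this guarantees an error of order $\sigma\sqrt{\log N}$. Least-squares fitting averages the noise but is NP-hard [6]. Its approximation algorithms [7, 8] guarantee no averaging when applied to raw data, since a fixed multiple of the optimal residual is as large as the noise itself.

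Averaging is understood in several related models.

- Singular value thresholding has mean squared error $O(N^{-1/2})$ for bounded positive semidefinite matrices [9]. This covers trees of bounded diameter.
- Block models have known minimax rates [10], and there is evidence of a computational gap [11].
- Well-spread points on a circle can be located at rate $\sqrt{\log N/N}$ [12].
- Distances between random points of a manifold or a metric measure space can be denoised when balls carry enough mass [13, 14].

To our knowledge, no polynomial-time method was known to have vanishing error uniformly over all trees at fixed noise. Nor was one known to reach mean squared error $N^{-1+o(1)}$ for arbitrary configurations of cells on a branching backbone with boundedly many leaves.

### 1.3 Our method

We obtain both properties. The table shows the mean squared error, up to logarithmic factors, for independent sub-Gaussian errors.

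| Leaves of the backbone | Unlimited computation | Our method | Exponent optimal in polynomial time under |
|---|---|---|---|
| $L$ bounded | $\sigma^2/N$ | $\sigma^2/N$ | no hypothesis |
| $L=N^\gamma$, $0<\gamma\le\frac12$ | $\sigma^2/N$ | $\sigma^2L/N$ | planted dense subgraph |
| $L=N^\gamma$, $\frac12<\gamma\le1$ | $\sigma^2/N$ | $\sigma^2/\sqrt N$ | planted clique |

The distance matrix of a tree can have full rank, even for a path. Our main observation is that a single subspace of dimension $O(L\log N)$ nevertheless retains half the norm of every difference of two centered rows. It thus suffices to cluster the rows well in that subspace. The subspace is unknown, and we compete with it by online learning. A preliminary decomposition of the tree removes all dependence on its diameter.

### 1.4 Organization of the article

Section 2 collects the tools and Section 3 describes the method. Section 4 states its guarantees and Section 5 examines their optimality. All proofs are in Appendix A.

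## 2 Background

We write $\|\cdot\|$ for the Frobenius norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $P_F$ for the orthogonal projection onto a subspace $F$. Arrays indexed by pairs of distinct cells are viewed as symmetric matrices with zero diagonal. The letter $C$ denotes universal constants.

### 2.1 Tree metrics and hierarchical arrays

A *tree metric* is the array of path distances between points, not necessarily distinct, of a finite weighted tree. A symmetric array $A$ is *hierarchical* if $A_{ij}\ge\min(A_{il},A_{lj})$. We require this for distinct indices, and for all indices when a diagonal is specified. It implies
$$A_{jl}>A_{ij}\quad\Longrightarrow\quad A_{il}=A_{ij}.\tag{1}$$
In a rooted tree, the depths of last common ancestors form a hierarchical array.

The *single-linkage closure* of $Z$ assigns to $(i,j)$ the maximum, over all chains from $i$ to $j$, of the smallest entry of $Z$ along the chain. The result is hierarchical. The closure is monotone, commutes with adding constants, and fixes hierarchical arrays. Hence, if $Z$ is entrywise within $\delta$ of a hierarchical array, so is its closure.

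### 2.2 Three algorithmic tools

**Clustering.** We identify a partition with the projection matrix $\Pi$ that averages over its classes. If $A$ has rows $A_i$, its $K$-means cost is
$$\|(I-\Pi)A\|^2=\sum_{\text{classes }c}\frac1{2|c|}\sum_{i,j\in c}\|A_i-A_j\|^2.\tag{2}$$
Among partitions with at most $K$ classes, this cost can be minimized within a universal constant factor in polynomial time, for arbitrary $K$ and dimension [15].

**Online gradient ascent** [16]. Let $\mathcal W$ be closed and convex, and let $W_{\tau+1}$ be the projection of $W_\tau+\eta A_\tau$ onto $\mathcal W$. For every $W\in\mathcal W$,
$$\frac1T\sum_{\tau=1}^T\langle A_\tau,W-W_\tau\rangle\le\frac{\|W-W_1\|^2}{2\eta T}+\frac\eta2\max_\tau\|A_\tau\|^2.\tag{3}$$
This holds for any sequence $A_\tau$, by expanding $\|W_\tau+\eta A_\tau-W\|^2$ and telescoping.

**Tree fitting.** Given a nonnegative symmetric array, one can find in polynomial time a tree metric whose Frobenius distance to it is within a factor $C\sqrt{\log N\log\log N}$ of the optimum. This is due to Ailon and Charikar [7]; see also [8] for the reduction from trees to ultrametrics.

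## 3 Methods

### 3.1 Algorithm

The input is a dissimilarity matrix $\Delta$ on $N\ge8$ cells, a noise level $\sigma>0$, and an integer $2\le L\le N$. Set
$$\Lambda=\min(L,\lceil\sqrt N\rceil),\qquad\delta=8\sigma\sqrt{\log N},\qquad J=\lceil40\Lambda\log_2N\rceil.$$

**Step 1. Build a coarse tree**, accurate to the noise level.

**Step 2. Prune its small clades**, so that at most $\Lambda$ branches remain.

**Step 3. Estimate the far pairs** by linear regression.

**Step 4. Estimate the near pairs** by clustering in a learned metric.

**Step 5. Assemble the estimates** and, if desired, fit a tree to them.

Step 1 is the classical reduction used in [5]. The separation of near and far pairs resembles that of hierarchical matrices [17]. In Step 4, the convex set comes from online principal component analysis [18], and playing an online learner against an approximate oracle is a standard device [19].

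### 3.2 Coarse tree and pruning

Choose any cell $r$ as the root. Until Step 5, indices range over the other cells. For $i\ne j$, put
$$Z_{ij}=\tfrac12(\Delta_{ri}+\Delta_{rj}-\Delta_{ij}).$$
Let $U$ be the single-linkage closure of $Z$, and let $h_i$ be the $\Lambda$-th largest of the numbers $U_{ij}$, $j\neq i$. Define
$$U^\flat_{ij}=\min(U_{ij},h_i,h_j),\qquad U^\flat_{ii}=h_i,\qquad Z^\flat_{ij}=Z_{ij}-(U_{ij}-U^\flat_{ij}).$$
Finally, set $k_{ij}=\lfloor U^\flat_{ij}/(2\delta)\rfloor$. Both $U^\flat$ and $k$ are hierarchical, diagonal included. A pair $\{i,j\}$ is *near* if $\max(k_{ii},k_{jj})\le k_{ij}+2$, and *far* otherwise.

### 3.3 Far pairs

For each $i$, let $F_i=\{j:k_{jj}\ge k_{ij}+3\}$. Declare $j,j'\in F_i$ equivalent when $k_{jj'}\ge k_{ij}+2$. In that case $k_{ij'}=k_{ij}$ by (1), so this is an equivalence relation. Write $[j]_i$ for the class of $j$.

Orient each far pair as $(i,j)$ with $j\in F_i$, taking $i<j$ if both orientations qualify. Let $\mathcal F$ be the space of arrays supported on the far pairs whose value at $(i,j)$ has the form $c_{i,[j]_i}+u_j$. On the far pairs, set $\widehat\Theta=P_{\mathcal F}Z^\flat$.

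### 3.4 Near pairs

For each integer $t$, the *windows of level $t$* are the classes of the relation $k_{ij}\ge t$ on $\{i:t\le k_{ii}\le t+2\}$. Every cell lies in three windows. A near pair $\{i,j\}$ lies in exactly one window of level $k_{ij}$, to which we assign it.

Consider a window $S$ of level $t$ and size $n\ge2$. Let $Y$ be the $n\times n$ matrix with zero diagonal and off-diagonal entries $Z^\flat_{ij}-2\delta t$. Put
$$H=I-\tfrac1n\mathbf 1\mathbf 1^\top,\qquad Y^\circ=HYH,\qquad K=\lceil\sqrt{n\Lambda}\rceil,$$
$$\mathcal W=\{W:0\preceq W\preceq I,\ \operatorname{tr}W\le J\}.$$
Starting from $W_1=0$, repeat the following for $\tau=1,\dots,Jn^2$.

1. Compute an approximate $K$-means partition $\Pi_\tau$ of the rows of $Y^\circ W_\tau^{1/2}$.
2. Update $W_\tau$ by online gradient ascent on $\mathcal W$, with $A_\tau=Y^\circ(I-\Pi_\tau)Y^\circ$ and $\eta=1/(64\delta^2n^3)$.

For a partition $\Pi$, let $\mathcal S_\Pi$ be the space of sums of a symmetric block-constant matrix and a matrix $(u_i+u_j)_{i,j}$. Let $\widehat M$ be a point of $\bigcup_\tau\mathcal S_{\Pi_\tau}$ nearest to $Y$. On the pairs assigned to $S$, set $\widehat\Theta_{ij}=\widehat M_{ij}+2\delta t$.

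### 3.5 Assembling the estimates

Set
$$\hat d_{ri}=\Delta_{ri},\qquad \hat d_{ij}=\Delta_{ri}+\Delta_{rj}-2\big(\widehat\Theta_{ij}+U_{ij}-U^\flat_{ij}\big).$$
Clip each entry to $[\Delta_{ij}-\delta,\Delta_{ij}+\delta]$, then take its positive part. This is the estimator $\hat d$.

To obtain a tree without knowing $L$, compute $\hat d$ for each $L=2,\dots,N$ and apply the tree-fitting algorithm to each result. Let $\tilde d$ be the fitted tree metric nearest to $\Delta$. Its backbone may have more than $L$ leaves.

Both estimators use polynomially many arithmetic operations, eigendecompositions and calls to the algorithms of Section 2.2.

## 4 Theoretical guarantees

### 4.1 Assumptions

**Assumption 1.** There are a finite weighted tree with at most $L$ leaves and path distance $\rho$, points $x_1,\dots,x_N$ on it, and numbers $a_i\ge0$ such that
$$d_{ij}=\rho(x_i,x_j)+a_i+a_j\qquad(i\ne j).$$

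We call this tree the *backbone*, and denote the class of such arrays by $\mathcal T(N,L)$. The points may lie inside edges. The lengths $a_i$ account for variation specific to one cell. For $L=N$, the class contains every tree metric.

**Assumption 2.** We observe $\Delta=d+\xi+\beta$, where $\|\beta\|_\infty\le\sigma\sqrt{\log N}$ and, for all real $u_{ij}$,
$$\mathbb E\exp\Big(\sum_{i<j}u_{ij}\xi_{ij}\Big)\le\exp\Big(\frac{\sigma^2}2\sum_{i<j}u_{ij}^2\Big).$$

Independent centered $\sigma$-sub-Gaussian errors satisfy this condition. So do correlated centered Gaussian errors whose covariance has operator norm at most $\sigma^2$. The term $\beta$ represents a departure from the tree model and may depend on $\xi$.

### 4.2 Results

Define the risk by $\mathcal R(\hat d)=N^{-2}\,\mathbb E\|\hat d-d\|^2$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\mathcal R(\hat d)\le C\left(\sigma^2\,\frac{\min(L,\sqrt N)\log N}{N}+\frac{\mathbb E\|\beta\|^2}{N^2}\right).$$
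*The tree metric $\tilde d$, computed without knowledge of $L$, satisfies the same bound multiplied by $\log N\log\log N$.*

The theorem rests on four lemmas, proved in Appendix A. The first bounds the noise simultaneously over all choices the algorithm can make. Let $\|A\|_{(J)}^2$ be the sum of the $J$ largest squared singular values of $A$, and let $\xi_S$ be the restriction of $\xi$ to $S\times S$.

**Lemma 1.** *There is a universal constant $C_1$ with the following property. Suppose that*
$$\mathbb P\big(\langle\xi,A\rangle>2\sigma\sqrt x\big)\le e^{-x}\quad\text{whenever }\|A\|=1,\ 0\le x\le C_1N\Lambda\log N,\tag{4}$$
*as holds under Assumption 2. Then, on an event $\Omega$ of probability at least $1-N^{-2}$:*

(a) *$\|\xi\|_\infty\le\delta/2$.*

(b) *$\|P_{\mathcal F}\xi\|^2\le C\delta^2N\Lambda$ for every space $\mathcal F$ of dimension at most $N(\Lambda+1)$ that Step 3 can produce.*

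(c) *For every set $S$ of $n\ge2$ cells and all partitions $\Pi,\Pi'$ of $S$ with at most $\lceil\sqrt{n\Lambda}\rceil$ classes,*
$$\|\xi_S\|_{(J)}^2+\|P_{\mathcal S_\Pi+\mathcal S_{\Pi'}}\xi_S\|^2\le C\delta^2n\Lambda.$$

Next, root the backbone at $x_r$ and give each point $x$ the depth $a_r+\rho(x_r,x)$. Then
$$G_{ij}=\tfrac12(d_{ri}+d_{rj}-d_{ij})$$
is the depth of the last common ancestor of $x_i$ and $x_j$. Let $g_i$ be the $\Lambda$-th largest of the $G_{ij}$, $j\ne i$, and let $y_i$ be the ancestor of $x_i$ at depth $g_i$. The last common ancestors of the points $y_i$ have depths
$$G^\flat_{ij}=\min(G_{ij},g_i,g_j),\qquad G^\flat_{ii}=g_i.$$
Off the diagonal, put $E^0=(G-G^\flat)-(U-U^\flat)$.

**Lemma 2.** *On $\Omega$, the following hold.*

(a) *The arrays $Z-G$, $U-G$ and $U^\flat-G^\flat$ have entries at most $\delta$ in absolute value, and $\|E^0\|^2\le16\delta^2N\Lambda$.*

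(b) *Each $F_i$ has at most $\Lambda$ classes, and $j\mapsto G^\flat_{ij}$ is constant on each class.*

(c) *The points $y_i$ of a window span a tree with at most $\Lambda+1$ leaves and total length at most $8\delta\Lambda$.*

The third lemma is the geometric core of the argument.

**Lemma 3.** *Suppose that the points $y_i$, $i\in S$, span a tree with at most $\Lambda+1$ leaves, and let $M^\circ=HG^\flat_SH$. There is a subspace $V\subset\mathbb R^S$ of dimension at most $J$ such that every partition $\Pi$ of $S$ satisfies*
$$\|(I-\Pi)M^\circ\|\le2\,\|(I-\Pi)M^\circ P_V\|.$$

Finally, put $\alpha_i=(\xi_{ri}+\beta_{ri})/2$. The definitions give, off the diagonal,
$$Z^\flat=\Theta-\xi/2+E,\qquad\Theta_{ij}=G^\flat_{ij}+\alpha_i+\alpha_j,\qquad E=E^0-\beta/2.\tag{5}$$

**Lemma 4.** *On $\Omega$, the squared errors $(\widehat\Theta_{ij}-\Theta_{ij})^2$ over the pairs assigned to a window $S$ sum to at most $C(\delta^2|S|\Lambda+\|E_S\|^2)$.*

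The lemmas fit together as follows. The far pairs depend on only $O(N\Lambda)$ parameters. A window of $n$ cells is short enough to be approximated by $\sqrt{n\Lambda}$ clusters, which contribute $O(n\Lambda)$ parameters. To find such clusters, we only pay for the noise in $J$ directions. Since each cell lies in three windows, the total squared error is of order $\delta^2N\Lambda$.

Theorem 1 also controls the topology. Suppose that four cells form a quartet $ij|kl$ whose middle path has length $\ell$, and that $\tilde d$ does not display this quartet. The four-point condition gives $\tilde d_{ij}+\tilde d_{kl}\ge\tilde d_{ik}+\tilde d_{jl}$. The absolute errors on these four pairs therefore sum to at least $2\ell$. Consequently, the expected fraction of quartets that are missed and have a middle path of length at least $\ell$ is at most $C\mathcal R(\tilde d)/\ell^2$.

The method also tolerates noise that acts on cells rather than on pairs. In the next statement, the $\mu_i$ may be the varifolds of the integral curves of [1].

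**Corollary 1.** *Let $\mu_1,\dots,\mu_N$ be points of a separable Hilbert space such that*
$$\|\mu_i-\mu_j\|^2\le R,\qquad\big|\,\|\mu_i-\mu_j\|^2-\rho(x_i,x_j)\big|\le b,$$
*for a backbone with at most $L$ leaves. Suppose that $\Delta_{ij}=\|(\mu_i+\zeta_i)-(\mu_j+\zeta_j)\|^2$, where the $\zeta_i$ are independent centered Gaussian vectors with trace-class covariance $\Sigma$ of operator norm $\nu$. Define $d$ by $a_i=\|\zeta_i\|^2$. Run the method with*
$$\sigma^2=C_2\big(\|\Sigma\|_{\rm HS}^2+\nu^2N\Lambda\log N+\nu R+b^2\big),$$
*where $C_2$ is a sufficiently large universal constant. Then*
$$\mathcal R(\hat d)\le C\Big(\|\Sigma\|_{\rm HS}^2\frac{\Lambda\log N}N+\nu^2\Lambda^2\log^2N+\nu R+b^2\Big).$$

For comparison, each raw dissimilarity has mean squared error at least $4\|\Sigma\|_{\rm HS}^2$. If the noise is spread evenly over $p$ directions, then $\nu^2=\|\Sigma\|_{\rm HS}^2/p$.

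## 5 Optimality

Throughout this section, $\beta=0$. The proofs are in Appendix A.

An average loss is necessary for a result that covers all trees. The array with all entries $2\sigma$ belongs to $\mathcal T(N,2)$, and it still does if one distance is lowered to $\sigma$. Under Gaussian noise these two arrays cannot be reliably distinguished, so the maximum error cannot tend to zero.

### 5.1 Unlimited computation

The following bounds adapt the standard arguments for block models [10].

**Theorem 2.** *For $N\ge8$, $2\le L\le N$ and independent $\mathcal N(0,\sigma^2)$ errors,*
$$\frac{\sigma^2\log L}{CN}\le\inf_{\hat d}\ \sup_{d\in\mathcal T(N,L)}\mathcal R(\hat d)\le\frac{C\sigma^2\log N}N.$$

For bounded $L$, the estimator $\hat d$ of Section 3 is thus within a factor $O(\log N)$ of the best possible risk. For large $L$ a polynomial gap remains.

### 5.2 Polynomial time

In the *planted dense subgraph* problem, a uniformly random set of $s$ vertices is hidden among $n$. Edges appear independently, with probability $\frac12+\mu$ inside the set and $\frac12$ elsewhere. An algorithm *recovers* the set if, with probability $1-o(1)$, it returns $s$ vertices of which $(1-o(1))s$ are planted.

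The planted dense subgraph conjecture asserts that no randomized polynomial-time algorithm does so when $\mu s\le n^{1/2-c}$ and $s\le n^{1-c}$ for a fixed $c>0$. This threshold was proposed in [20], and [21] supports it with lower bounds for low-degree polynomials.

The case $\mu=\frac12$ is the planted clique conjecture. There, for $s$ a power of $n$, recovery yields the exact clique: its vertices are those adjacent to at least three quarters of the returned set.

**Theorem 3.** *Fix $0<\gamma\le1$ and $c>0$. Suppose that a randomized polynomial-time estimator satisfies*
$$\mathcal R(\hat d)\le N^{\min(\gamma,1/2)-1-c}$$
*for all large $N$, all $d\in\mathcal T(N,\lceil N^\gamma\rceil)$ and all independent centered $1$-sub-Gaussian errors. Then the planted dense subgraph conjecture is false. If $\gamma>\frac12$, the planted clique conjecture is false.*

The reduction hides one planted set among many artificial ones. This device is known from the comparison of planted coloring with planted clique [22].

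## 6 Conclusion

Under sub-Gaussian errors, distance-based inference can estimate a weighted tree, in mean square, far below the noise level and without any separation between its nodes. The number of branches has at most a logarithmic effect on the minimax error. Under the stated conjectures, it has a polynomial effect on the error attainable in polynomial time. Differentiation processes, with many cells and few fates, lie in the favorable regime.

The results have limits. Logarithmic gaps remain, the noise level must be supplied, and we have neither optimized the running time nor run experiments. We have also not shown that the errors produced by integrating a common estimated velocity field satisfy either of our noise models.

## Appendix A. Proofs

We use one deterministic fact about least squares. Suppose that $y=\theta+e+z$, that $\|y-\hat\theta\|\le\|y-\theta'\|$, and that $\hat\theta-\theta'$ lies in a subspace $F$. Expanding the squares gives $\|\hat\theta-\theta'\|^2\le2\langle y-\theta',\hat\theta-\theta'\rangle$. Hence
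$$\|\hat\theta-\theta\|\le3\|\theta'-\theta\|+2\|e\|+2\|P_Fz\|.\tag{6}$$

### Proof of Lemma 1

Under Assumption 2, $\langle\xi,A\rangle$ is sub-Gaussian with variance proxy $2\sigma^2\|A\|^2$, which gives (4). Apply (4) with $x=8\log N$ to the symmetric unit matrices supported on one pair. This gives (a) outside an event of probability $N^{-6}$.

The unit ball of a normed space of dimension $q$ has a $\frac12$-net with at most $5^q$ points. Thus, for a fixed subspace $F$ of dimension $q$ and $x$ in the range of (4),
$$\mathbb P\big(\|P_F\xi\|>4\sigma\sqrt x\big)\le5^qe^{-x}.\tag{7}$$

For (b), we count the possible spaces. Every off-diagonal entry $k_{ij}$ is the smallest weight on the path from $i$ to $j$ in a maximum spanning tree of $k$. So all entries of $k$ occur among fewer than $2N$ numbers, namely these weights and the diagonal entries. The space $\mathcal F$ is determined by the spanning tree, the order of these numbers, and their consecutive gaps truncated at $3$. This leaves at most $N^N(2N)!\,4^{2N}\le N^{CN}$ possibilities. A union bound in (7), with $x=CN\Lambda\log N$, proves (b) outside an event of probability $N^{-4}$.

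For (c), fix $n$. There are at most $N^n$ sets $S$ and $n^{2n}$ pairs of partitions. Each space $\mathcal S_\Pi+\mathcal S_{\Pi'}$ has dimension at most $n+2K^2\le9n\Lambda$.

Moreover, $\|\xi_S\|_{(J)}$ is the supremum of $\|\xi_SO\|$ over $n\times J$ matrices $O$ of operator norm at most one. It is at most twice the maximum over a net of $5^{nJ}$ such matrices. For each of them, $\|\xi_SO\|\le\|\xi_SP_{\operatorname{range}O}\|$. The latter is the norm of a projection of $\xi$ onto a space of dimension at most $nJ$.

Since $J\le C\Lambda\log N$, a union bound in (7) with $x=Cn\Lambda\log N$ proves (c) for this $n$, outside an event of probability $N^{-5}$. We conclude by summing over $n$ and choosing $C_1$ large enough to cover these values of $x$. ∎

### Proof of Lemma 2

(a) On $\Omega$ we have $\|\Delta-d\|_\infty\le5\delta/8$, so $\|Z-G\|_\infty\le\delta$. Since $G$ is hierarchical, $\|U-G\|_\infty\le\delta$. Order statistics and minima are $1$-Lipschitz for the maximum norm, so $\|U^\flat-G^\flat\|_\infty\le\delta$.

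For each $i$, fewer than $\Lambda$ indices $j$ satisfy $G_{ij}>g_i$. Hence $G-G^\flat$ has at most $2N\Lambda$ nonzero off-diagonal entries, and the same holds for $U-U^\flat$. Thus $E^0$ has at most $4N\Lambda$ nonzero entries, each at most $2\delta$ in absolute value.

For the other two parts, call a family of points $y_i$ an *antichain* if none is an ancestor of another. Its members have disjoint sets of descendants. Each such set contains a leaf of the backbone and the positions of at least $\Lambda+1$ cells. An antichain therefore has at most
$$\min\big(L,N/(\Lambda+1)\big)\le\Lambda$$
members.

(b) If two entries of $k$ differ by at least $2$, the corresponding entries of $U^\flat$ differ by more than $2\delta$. Those of $G^\flat$ are then strictly ordered in the same way.

If $j,j'\in F_i$ are equivalent, this gives $G^\flat_{jj'}>G^\flat_{ij}$, and so $G^\flat_{ij'}=G^\flat_{ij}$ by (1). If they are not equivalent, then $k_{jj'}\le k_{ij}+1\le k_{jj}-2$. Thus $G^\flat_{jj'}<g_j$, and by symmetry $G^\flat_{jj'}<g_{j'}$. Representatives of the classes therefore form an antichain.

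(c) In a window of level $t$, we have $t\le k_{ij}\le t+2$ for all $i,j$, including $i=j$. Therefore
$$0\le U^\flat_{ij}-2\delta t<6\delta,\qquad-\delta\le G^\flat_{ij}-2\delta t\le7\delta.\tag{8}$$
The spanned tree is the union of the paths from the last common ancestor of the window to an antichain. There are at most $\Lambda$ such paths, each of length at most $8\delta$ by (8). ∎

### Proof of Lemma 3

Let $n=|S|$. If the points coincide, then $M^\circ=0$ and there is nothing to prove. Otherwise, suppress the vertices of degree two in the spanned tree. At most $2\Lambda$ vertices and $2\Lambda$ edges remain.

Mark all these vertices. On each edge, order the points $y_i$ in its interior, with multiplicity. Mark the positions of those of rank $1,2,4,\dots$, counting from either end. There are at most $2\Lambda(3+2\log_2n)$ marks, and they cut the tree into fewer open segments than there are marks.

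Let $V$ be the space of vectors that are constant on the cells of each open segment and on the cells at each mark. Then $V$ contains the constants and $\dim V\le J$.

Consider an open segment $s$ containing $m_s>0$ points, with $p_s$ and $q_s$ points on its two sides in the tree. Counted from one end of the edge, its points have ranks $u+1,\dots,u+m_s$, none of which is a power of two. Hence $u\ge1$. Since $(u,2u]$ contains a power of two, $m_s<u$. The same holds from the other end, so $m_s\le\min(p_s,q_s)$. As $m_s+p_s+q_s=n$, we obtain
$$p_sq_s/n\ge m_s/3.\tag{9}$$
This is trivially true when $m_s=0$.

Fix $i,j\in S$ and set $w_l=G^\flat_{il}-G^\flat_{jl}$. The difference of rows $i$ and $j$ of $M^\circ$ is $Hw$. Since $G^\flat_{il}=\frac12(g_i+g_l-\rho(y_i,y_l))$, we have
$$|w_l-w_{l'}|=\operatorname{length}\big([y_i,y_j]\cap[y_l,y_{l'}]\big),\tag{10}$$
where brackets denote paths in the tree.

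Let $\lambda_s$ be the length of $s\cap[y_i,y_j]$. The values of $w$ on the cells of $s$ lie in an interval of length $\lambda_s$, and $w$ is constant at each mark. Therefore
$$\|(I-P_V)w\|^2\le\frac14\sum_sm_s\lambda_s^2.$$
On the other hand, (10) shows that $(w_l-w_{l'})^2$ is at least the sum of $\lambda_s^2$ over the segments that separate $y_l$ from $y_{l'}$. By (9),
$$\|Hw\|^2=\frac1n\sum_{l<l'}(w_l-w_{l'})^2\ge\sum_s\frac{p_sq_s}n\lambda_s^2\ge\frac13\sum_sm_s\lambda_s^2.$$
Since $(I-P_V)Hw=(I-P_V)w$, these two estimates give $\|P_VHw\|^2\ge\frac14\|Hw\|^2$. This holds for every pair of rows, and (2) completes the proof. ∎

### Proof of Lemma 4

Let $S$ have size $n$ and level $t$. Define $M_{ij}=G^\flat_{ij}+\alpha_i+\alpha_j-2\delta t$, including on the diagonal. Then $HMH=M^\circ$. By (5),
$$Y=M-\xi_S/2+E',$$
where $E'$ equals $E_S$ off the diagonal and $E'_{ii}=-M_{ii}$. By (8) and $|\alpha_i|\le5\delta/16$, we have $|M_{ii}|\le8\delta$. Set
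$$\epsilon^2=\delta^2n\Lambda+\|E_S\|^2,$$
so that $\|E'\|\le C\epsilon$.

*The noise is small in every admissible metric.* For $W\in\mathcal W$ and any matrix $A$, we have $\|AW^{1/2}\|\le\|A\|_{(J)}\le\|A\|$. Multiplying by $H$ does not increase singular values. Lemma 1(c) thus gives
$$\|(Y^\circ-M^\circ)W^{1/2}\|\le C\epsilon\qquad\text{for all }W\in\mathcal W.\tag{11}$$

*A good partition exists.* By Lemma 2(c), a closed walk around the spanned tree has length at most $16\delta\Lambda$. Cut it into $K$ equal pieces and assign each cell to a piece containing its point $y_i$. This defines a partition $\Pi^*$ whose classes have diameter at most $16\delta\Lambda/K$. By (10), rows $i$ and $j$ of $M^\circ$ are at distance at most $\sqrt n\,\rho(y_i,y_j)$. Hence, by (2),
$$\|(I-\Pi^*)M^\circ\|^2\le n^2(16\delta\Lambda/K)^2\le256\,\delta^2n\Lambda.$$
Together with (11) and the guarantee for $K$-means, this shows that in every round
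$$\langle A_\tau,W_\tau\rangle=\|(I-\Pi_\tau)Y^\circ W_\tau^{1/2}\|^2\le C\|(I-\Pi^*)Y^\circ W_\tau^{1/2}\|^2\le C\epsilon^2.\tag{12}$$

*Some round finds a good partition.* Off the diagonal, $Y=(Z-U)+(U^\flat-2\delta t)$. Lemma 2(a) and (8) give $\|Y\|_\infty\le8\delta$, so $\|A_\tau\|\le\|Y\|^2\le64\delta^2n^2$.

Take $V$ from Lemma 3. Then $P_V\in\mathcal W$ and $\|P_V\|^2\le J$. With $W=P_V$ and $T=Jn^2$, the right-hand side of (3) is at most $64\delta^2n$. By (12), some $\tau$ therefore satisfies
$$\|(I-\Pi_\tau)Y^\circ P_V\|^2=\langle A_\tau,P_V\rangle\le C\epsilon^2.$$
Applying (11) with $W=P_V$, and then Lemma 3, gives $\|(I-\Pi_\tau)M^\circ\|\le C\epsilon$. Since $M^\circ$ is symmetric,
$$\|M^\circ-\Pi_\tau M^\circ\Pi_\tau\|\le2\|(I-\Pi_\tau)M^\circ\|\le C\epsilon.$$

*The selected fit is good.* The matrix $M-M^\circ$ has the form $(u_i+u_j)_{i,j}$. Thus
$$M'=M-M^\circ+\Pi_\tau M^\circ\Pi_\tau$$
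lies in $\mathcal S_{\Pi_\tau}$, and $\|M'-M\|\le C\epsilon$. The matrix $\widehat M$ is at least as close to $Y$ as $M'$ is. Inequality (6) and Lemma 1(c) give $\|\widehat M-M\|\le C\epsilon$, which implies the claim. ∎

### Proof of Theorem 1

We first work on $\Omega$. By Lemma 2(b), the restriction of $\Theta$ to the far pairs lies in $\mathcal F$, and $\dim\mathcal F\le N(\Lambda+1)$. By (5) and Lemma 1(b), the squared error on these pairs is at most $C(\delta^2N\Lambda+\|E\|^2)$.

Each cell, and hence each pair, lies in at most three windows. Summing Lemma 4 over the windows gives the same bound on the near pairs.

Before clipping, and away from the root, we have
$$\hat d-d=2E^0-2(\widehat\Theta-\Theta).$$
The pairs containing the root contribute at most $2N\delta^2$ to the squared error. Clipping cannot increase the error, since $d_{ij}$ is nonnegative and within $\delta$ of $\Delta_{ij}$. By Lemma 2(a),
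$$\|\hat d-d\|^2\le C\big(\delta^2N\Lambda+\|\beta\|^2\big)\qquad\text{on }\Omega.\tag{13}$$

In all cases, clipping ensures $|\hat d_{ij}-d_{ij}|\le\delta+|\Delta_{ij}-d_{ij}|$, and the fourth moment of this bound is at most $C\delta^4$. By the Cauchy–Schwarz inequality, the complement of $\Omega$ contributes at most $C\delta^2/N$ to the risk. This proves the first assertion.

For the second, let $d'$ be the tree metric fitted to $\hat d$ at the correct value of $L$. Since $d$ is itself a tree metric,
$$\|d'-d\|\le\big(1+C\sqrt{\log N\log\log N}\big)\|\hat d-d\|.$$
Every tree metric is realized on a binary tree with $N$ labeled leaves, allowing edges of length zero. It therefore lies in one of at most $(2N)^N$ subspaces of dimension at most $2N-3$. Under Assumption 2, inequality (7) holds for all $x$. A union bound and integration of the tail give
$$\mathbb E\max_F\|P_F\xi\|^2\le C\sigma^2N\log N,\tag{14}$$
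where $F$ ranges over sums of two of these subspaces. Since $\|\Delta-\tilde d\|\le\|\Delta-d'\|$, inequalities (6) and (14) complete the proof. ∎

### Proof of Corollary 1

We have $\Delta=d+\xi+\beta$, where $\xi_{ij}=-2\langle\zeta_i,\zeta_j\rangle$ and
$$\beta_{ij}=\|\mu_i-\mu_j\|^2-\rho(x_i,x_j)+2\langle\mu_i-\mu_j,\zeta_i-\zeta_j\rangle.$$
The last term is a centered Gaussian variable of variance at most $8\nu R$. Hence $\mathbb E\beta_{ij}^2\le b^2+8\nu R$. For $C_2$ large, $\|\beta\|_\infty\le\sigma\sqrt{\log N}$ with probability at least $1-N^{-2}$.

To check (4), we may take $A$ symmetric with zero diagonal and $\|A\|\le1$. The operator $-2A\otimes\Sigma$ has trace zero. If $c_l$ are its eigenvalues, then $\langle\xi,A\rangle$ has the law of $\sum_lc_l(\chi_l^2-1)$, with $\chi_l$ independent standard Gaussians. Here $\|c\|_2\le2\|\Sigma\|_{\rm HS}$ and $\|c\|_\infty\le2\nu$.

For $|u|<\frac12$ we have $\log\mathbb Ee^{u(\chi^2-1)}\le u^2/(1-2|u|)$. As in [23], this gives
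$$\mathbb P\big(\langle\xi,A\rangle>4\|\Sigma\|_{\rm HS}\sqrt x+4\nu x\big)\le e^{-x}.$$
Thus (4) holds when $C_2$ is large.

The derivation of (13) is deterministic once $\Omega$ and the bound on $\beta$ hold, so it applies although $d$ is random. The fourth moments of $\Delta_{ij}-d_{ij}$ are at most $C\sigma^4$, so the exceptional event is handled as in Theorem 1. Substituting the value of $\sigma^2$ and using $\Lambda\log N\le CN$ gives the result. ∎

### Proof of Theorem 2

For the upper bound, take a tree metric nearest to $\Delta$. Apply (6) with $\theta'=d$, and then (14).

For the lower bound, let $q=\min(L,\lfloor N/4\rfloor)\ge2$. Take a star with $q$ legs of length $\mu/2$, where
$$\mu^2=\frac{\sigma^2q\log q}{2N}.$$
Place $m=\lfloor N/(2q)\rfloor\ge N/(4q)$ reference cells at each tip. Place each of the remaining $n'\ge N/2$ cells at an independent uniform tip $z_i$. Then $d_{ij}=0$ for cells at the same tip, and $d_{ij}=\mu$ otherwise.

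The expected number of pairs at the same tip is at most $N^2/(2q)$. Comparing with the Gaussian law in which all means equal $\mu$, we bound the mutual information by
$$\sum_iI(z_i;\Delta)\le I(z;\Delta)\le\frac{\mu^2N^2}{4\sigma^2q}\le\frac{n'\log q}4.$$
Let $p$ be the average error probability of any estimates of the $z_i$. Fano's inequality and concavity of the binary entropy $\mathsf h$ give $\mathsf h(p)+p\log q\ge\frac34\log q$. Since $\mathsf h(1/10)<\frac12\log2$, this forces $p\ge1/10$.

Given $\hat d$, estimate $z_i$ by the tip whose vector of distances to the reference cells is nearest to the estimated vector. Two such vectors are at squared distance $2m\mu^2$. A wrong label therefore implies a squared error of at least $m\mu^2/2$ in row $i$. Hence
$$\mathbb E\|\hat d-d\|^2\ge\frac{n'm\mu^2}{20}\ge\frac{\sigma^2N\log q}{320}.$$
Finally, $\log q\ge(\log L)/C$. ∎

### Proof of Theorem 3

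Put $\theta=\min(\gamma,\frac12)$. Decreasing $c$ if necessary, assume that $c<\theta$, and that $c\le2\gamma-1$ when $\gamma>\frac12$. Choose
$$(s,\mu)=\begin{cases}\big(\lceil n^{1-\gamma}\rceil,\ n^{\gamma-1/2-c/4}\big)&\text{if }\gamma\le\frac12,\\[2pt]\big(\lceil n^{(1-c)/2}\rceil,\ \frac12\big)&\text{if }\gamma>\frac12.\end{cases}$$
In both cases the parameters lie in the conjectured hard range, and
$$\mu^2s\ge\tfrac14n^{\theta-c/2}.\tag{15}$$

*Building a tree instance.* We are given a graph on $n$ vertices with a planted set $S_1$. Let $q=\lfloor n/s\rfloor\le n^\gamma$. Add $q-1$ groups $S_2,\dots,S_q$ of $s$ new vertices each. Draw the new edges independently, with probability $\frac12+\mu$ inside a new group and $\frac12$ elsewhere. Then relabel all $N=n+(q-1)s\le2n$ vertices uniformly at random.

Let $A$ be the adjacency matrix, and put $\Delta_{ij}=2(1-A_{ij})$. Given the groups, the mean $d_{ij}$ equals $1-2\mu$ inside a group and $1$ elsewhere. The errors are independent and each ranges over an interval of length $2$, so they are $1$-sub-Gaussian.

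The array $d$ belongs to $\mathcal T(N,q)$. Indeed, take a star with $q$ legs of length $\mu$. Put each group at its own tip with $a_i=\frac12-\mu$, and put the other vertices at the center with $a_i=\frac12$.

*Finding a good row.* Run the estimator on $\Delta$. After relabeling, $(S_1,\dots,S_q)$ is a uniform tuple of disjoint $s$-sets, and the law of $\Delta$ does not depend on their order. The rows of each group therefore carry the same expected error. Since $qs\ge n/2$,
$$\mathbb E\,\frac1s\sum_{i\in S_1}\sum_j(\hat d_{ij}-d_{ij})^2\le\frac{N^2\,N^{\theta-1-c}}{qs}\le8n^{\theta-c}.$$
By (15) and Markov's inequality, with probability $1-o(1)$ some row $i\in S_1$ has squared error $o(\mu^2s)$.

For each original vertex $i$, let $\widehat S_i$ consist of $i$ and the $s-1$ other original vertices with the smallest $\hat d_{ij}$. For $i\in S_1$, match each vertex wrongly included in $\widehat S_i$ with one wrongly excluded. Each matched pair contributes at least $2\mu^2$ to the squared error of row $i$. Hence some $\widehat S_i$ contains $(1-o(1))s$ planted vertices.

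*Selecting a candidate.* Return the set $\widehat S_i$ that spans the most edges. A fixed $s$-set with $v$ planted vertices spans $\frac12\binom s2+\mu\binom v2$ edges on average. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ all $s$-sets deviate from their means by at most $s^{3/2}\sqrt{\log n}$. By (15), this is $o(\mu s^2)$. The returned set therefore also contains $(1-o(1))s$ planted vertices. This is a polynomial-time recovery algorithm, contradicting the corresponding conjecture. ∎
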